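# On Regret in Adversarial MDPs with Memory Polylogarithmic in the Number of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization in episodic Markov decision processes (MDPs) with oblivious adversarial rewards, unknown transitions and bandit feedback. We consider the case where the learner cannot store even one bit per action, and we assume no structure on the actions. For $S$ states, $A$ actions, $H$ steps and $T$ episodes, we propose an algorithm with expected regret $\widetilde O(S^3H^{3/2}\sqrt{AT})$ that stores $O(S^2\log^5(SAT))$ bits. The dependence of the regret on $A$ and $T$ is optimal up to polylog factors, even among algorithms with unlimited memory. To our knowledge, all previous algorithms with regret $\mathrm{poly}(S,H,A)\sqrt T$ need memory polynomial in $A$. We also show that sublinear regret requires $\Omega(S)$ bits. The memory of a learner must therefore grow polynomially with the number of states, but only polylogarithmically with the number of actions.

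## 1 Introduction

Tabular reinforcement learning algorithms keep a table. Model-based methods store an estimate of the transition kernel, and model-free methods store a value or a weight for each state-action pair. This is restrictive when states are few and actions are many. A recommender may distinguish a handful of user states while choosing from an enormous catalog. Its optimal policy takes $S\log A$ bits to write down, and we ask whether learning that policy needs exponentially more in $\log A$.

For a single state it does not, even with adversarial rewards [16, 19]. Peng and Rubinstein [16] left open the memory-regret tradeoff for structured sets of experts, of which the policies of an MDP are a basic example. The standard approach to adversarial MDPs runs one learner at each state [6], and it meets two obstacles under a memory constraint.

First, the actions taken at one state determine the data seen at later states, and hence the payoffs of those same actions. Each local learner then faces an *adaptive* adversary, against which $\widetilde\Omega(\sqrt A)$ bits are necessary in general [16].

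Second, adversarial rewards force the learner to keep revisiting states. For $\sqrt T$ regret it must do so along routes that are nearly optimal, although it can remember neither which actions are good nor where they lead.

Our goal is to overcome both obstacles without a simulator, features, or a lower bound on visitation probabilities.

### 1.1 Contributions and paper organization

Section 2 defines the problem. Section 3 gives a single-state learner that inspects few actions and rarely changes its distribution. Section 4 presents our main result, an algorithm with regret $\widetilde O(S^3H^{3/2}\sqrt{AT})$ and memory $\widetilde O(S^2)$. Its central component is a family of decreasing potentials that govern exploration. We show that whenever these potentials give up on a state that the optimal policy needs, the learner has already gained enough on that policy to pay for the mistake. Section 5 proves the $\Omega(S)$ memory lower bound, and Section 6 concludes. Proofs are in the Appendix.

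### 1.2 Related work

**Adversarial MDPs.** The model goes back to [6]. With unknown transitions and bandit feedback, $\sqrt T$ regret was first obtained in [9], and later by policy optimization in [12]. A model-free method is given in [10], and [11] attains the minimax rate up to logarithms. In the tabular setting these methods keep statistics for all state-action pairs, as does Q-learning for stochastic rewards [8]. Their dependence on $S$ is better than ours.

**Online learning with bounded memory.** The tradeoff for experts was introduced in [18] and determined in [17, 16]. For adversarial bandits, [20] gave an algorithm with sublinear memory, and [4, 5] obtained $T^{2/3}$ regret with polylogarithmic memory. Recently, [19, Appendix D] reported regret $\widetilde O(\sqrt{AT})$ with polylogarithmic memory. We do not claim that single-state rate as new. We prove our own version because we need additional properties from it.

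**Techniques we use.** Eviction rules that depend only on older members of a pool, analyzed through a hypothetical insertion of the best action, are due to [17]; see also [16]. Treating earlier stages as a mixture arm while sampling budgets grow geometrically is a device of [7, 21]. Exponential congestion prices appear in [3]. Building reaching policies layer by layer, and discarding hard-to-reach states, follows [14, 13]. Estimating inverse probabilities by resampling appears in [15]. Paying for an undertrained learner with a negative regret term is an idea of [1].

## 2 Problem statement and notation

The $S$ states are split into $H$ layers, and the first layer is $\{s_1\}$. Taking action $a\in[A]$ at state $u$ leads to the next layer according to a fixed *unknown* kernel $P(\cdot\mid u,a)$. We write $(Pg)(u,a)=\sum_{u'}P(u'\mid u,a)g(u')$, which is zero in the last layer.

An adversary fixes nonnegative reward tables $r_1,\dots,r_T$ in advance. We normalize so that the total reward along any path is at most $1$. For per-step rewards in $[0,1]$, multiply our regret bound by $H$. In episode $t$ the learner starts at $s_1$ and observes only the states and rewards on its own trajectory. Its regret is
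$$R_T=\max_\pi\sum_{t=1}^T V_t^\pi(s_1)-\mathbb E[\text{total reward collected}],$$
where $V_t^\pi$ is the value of $\pi$ under $r_t$. We fix a deterministic maximizer $\pi^\star$ and write $a_u^\star=\pi^\star(u)$.

The *memory* of an algorithm is the largest number of bits it ever stores. Fresh randomness is free, but anything reused must be stored.

Throughout, $T\ge2$ and $\iota=\lceil C\log(SAT)\rceil$ for a large universal constant $C$. The symbols $\lesssim$ and $\widetilde O$ hide a fixed power of $\iota$. "With high probability" (w.h.p.) means with probability at least $1-(SAT)^{-c}$, where $c$ can be made as large as we like through $C$. We may thus take union bounds over polynomially many such events.

**Existing bounds.** The case $S=1$ gives $R_T=\Omega(\sqrt{AT})$ for $T\ge A\ge2$, regardless of memory [2]. Running a low-memory bandit algorithm over all deterministic policies uses little space, but its regret bound is $\widetilde O(\sqrt{A^ST})$.

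## 3 A local learner

Algorithm 1 runs at a single state, and we call its time steps *frames*. It is a chain of stages, each of which tries to improve on the mixture built by the earlier ones. A stage holds a few actions, called *tenants*. A tenant earns its observed advantage over that mixture and pays a rent that doubles with each older tenant.

> **Algorithm 1: `Ladder`**
>
> **Input:** a length $\ell$, a power of two $n\le T$, a default action $a_0$, and a source of i.i.d. proposed actions.
>
> 1. Set $m=\log_2 n+2$. For $\lambda=1,\frac12,\dots,\frac1n$, in this order, create $\iota$ stages of rate $\lambda$. Stage $j$, of rate $\lambda_j$, has $m$ slots and splits time into *blocks* of $b_j=\lambda_jn\ell$ frames. A *period* is $n\ell$ frames.
> 2. With $\mathbf 1_a$ the point mass at $a$, maintain $x^0=\mathbf 1_{a_0}$ and
> $$x^j=x^{j-1}+\frac1{2m}\sum_{\text{tenants }a\text{ of stage }j}(\mathbf 1_a-x^{j-1}).$$
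> The output distribution is $x=\big(\sum_{j\ge1} x^j/b_j\big)\big/\big(\sum_{j\ge1}1/b_j\big)$.
> 3. At the start of a period, each stage takes one proposal, reserves its lowest free slot, and draws a uniform block of the period. At the start of that block, the proposal becomes a tenant with balance $0$.
> 4. In each block, stage $j$ draws a uniform slot $I$, a uniform sign, and an action $a'\sim x^{j-1}$. It requests one sample $Y$. The sample is of the tenant of slot $I$ if there is one and the sign is $+$, and of $a'$ otherwise.
> 5. At the end of the block, the tenant of slot $I$, if any, adds $\pm Y$ to its balance according to the sign. The $k$-th oldest tenant pays $\lambda_j2^k$. Tenants with a negative balance are evicted.

Let $Q_\varphi\in[0,1]^A$ be the possibly random payoff vector of frame $\varphi$. For each stage and each of its blocks, let $Y\in\{0,1\}^A$ be the vector of potential samples, one entry of which is read. We call the environment *oblivious* if it has a filtration, independent of the learner's proposals and draws, with two properties:

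- Each $Q_\varphi$ is measurable at frame $\varphi$, and each $Y$ is measurable at the end of its block.
- For a block of length $b$, the vector $bY-\sum_{\varphi\in\text{block}}Q_\varphi$ has mean zero given the past at the start of the block.

**Lemma 1.** *Suppose the environment is oblivious and each proposal equals a fixed action $a^\star$ with probability at least $1/(2A)$. Then w.h.p., for all $\tau\le T$,*
$$\sum_{\varphi\le\tau}\big(Q_\varphi(a^\star)-\langle x_\varphi,Q_\varphi\rangle\big)\lesssim \frac\tau n+An\ell .$$
*In any environment, `Ladder` stores $O(\iota^4)$ bits. In $\tau$ frames it makes $\widetilde O(\tau/(n\ell)+1)$ proposals and changes of tenants.*

If rents at a stage are high, its tenants are improving on the previous stage. If rents are low and $a^\star$ has an advantage, copies of $a^\star$ accumulate, which the bounded number of slots rules out. Each stage is therefore likely to remove a $1/O(m)$ fraction of the remaining regret.

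## 4 A low-memory algorithm for MDPs

### 4.1 Algorithm

Set $\delta=1/(6H)$, $\Gamma=2S^2\iota^3$ and $N=S^2H\iota^2$. Let $\varepsilon$ be the power of two in $[\sqrt{A\Gamma N/T},\,2\sqrt{A\Gamma N/T})$, and let $B=\varepsilon T/\Gamma$. Then
$$AN/\varepsilon\le B,\qquad \Gamma B=\varepsilon T\lesssim S^2\sqrt{HAT}.\tag{1}$$
Let $\mathcal L$ be the set of powers of $4$ in $[16\iota^2,\varepsilon^{-2}]$. If $\mathcal L$ is empty, then $T\lesssim\varepsilon T$ and any fixed policy meets our bound, so we assume it is not. Put $\kappa_0=\sqrt{H^3A/T}$, and $\kappa_L=H/(S\sqrt L)$ for $L\in\mathcal L$.

**Potentials.** A *potential* for a target state $s$ is a function $g$ from states to $[0,1]$. It has $g(s)=1$ and vanishes on the rest of the layer of $s$ and on later layers. A state $u\ne s$ is *active* if $g(u)>0$. At an active state, an action $a$ is

- *admissible* if $(Pg)(u,a)\ge(1-\delta)g(u)$;
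- *valid* if $(Pg)(u,a)\ge(1-3\delta)g(u)$.

By backward induction, any policy that plays valid actions at active states reaches $s$ through active states with probability at least
$$(1-3\delta)^Hg(s_1)\ge g(s_1)/2.\tag{2}$$

Below we mark some states as *visible*. Each visible $u$ has a number $\nu(u)$ and a stored deterministic policy $\psi_u$ that reaches $u$ with probability at least $\nu(u)/2$. A *fresh* potential equals $1$ at its target and at all visible states of earlier layers, and $0$ elsewhere.

> **Algorithm 2: `Test` and `Repair`**
>
> `Test`$(u,a;g,\kappa)$, called only when $\nu(u)g(u)\ge\kappa$: run $\psi_u$ for $\lceil\iota H^2/\kappa\rceil$ episodes, playing $a$ on arrival at $u$. Pass if there are arrivals and the average of $g(\text{next state})$ over them is at least $(1-2\delta)g(u)$.
>
> `Repair`$(g,\kappa)$: for each active $u$, from later layers to earlier ones, repeat the following.
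> 1. If $\nu(u)g(u)<\kappa$, set $g(u)=0$ and go to the next state.
> 2. Test the actions in turn. If one passes, store it as the *default* at $u$ and go to the next state.
> 3. Otherwise multiply $g(u)$ by $1-\delta$.

The state $s_1$ is visible, with $\nu(s_1)=1$. We process every other state $s$ in layer order. We apply `Repair`$(g,\kappa_0)$ to a fresh potential for $s$, set $\nu(s)=g(s_1)$, and let $\psi_s$ play the defaults. We mark $s$ visible if $\nu(s)\ge2S\kappa_0$.

**Leader and explorers.** The algorithm maintains the following time-varying policies.

- The *leader*, indexed by $0$, runs a `Ladder` with uniform proposals at each visible state. Its default is action $1$.
- For each visible $s$ and each $L\in\mathcal L$, the *explorer* $i=(s,L)$ has a potential $g_i$, initially fresh. It runs a `Ladder` at each active state. A proposal at $u$ is a uniform action if that action passes `Test` with $(g_i,\kappa_L)$, and the default otherwise. At the first inactive state it meets, such as $s$, the explorer hands the rest of the episode to the leader.

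A policy draws its action from the output of its `Ladder`, and plays its default where it has no `Ladder`.

> **Algorithm 3: `Relay`**
>
> Compute the visible states and the policies $\psi_u$. Then repeat the following *epoch* until $T$ episodes have been played.
>
> 1. Call `Repair`$(g_i,\kappa_L)$ for every explorer $i=(s,L)$.
> 2. For each visible $u$, let $L_u$ be the smallest $L\in\mathcal L$ with $g_{(u,L)}(s_1)\ge L^{-1/2}$. The explorer $(u,L_u)$ is the *supplier* of $u$. If there is no such $L$, set $L_u=4\varepsilon^{-2}$ and call $u$ *unsupplied*.
> 3. Set $\ell_{0,u}=L_u$, and $\ell_{i,u}=\max\{L,L_u\}$ for $i=(s,L)$. At supplied states, start each `Ladder` afresh with $\ell=\ell_{i,u}$ and $n=1/(\varepsilon\sqrt{\ell})$. At unsupplied states, run no `Ladder` and take no samples.
> 4. Set $\widehat D_i(u)=0$ for each explorer $i$ and active $u$, and play frames as described below. In each block of $\ell_{i,u}$ frames, obtain one sample $Y^0$ of the leader and one sample $Y^i$ of explorer $i$, both started at $u$. At the end of the block, add $\ell_{i,u}(Y^0-Y^i)$ to $\widehat D_i(u)$. Stop as soon as $\widehat D_i(u)\ge\delta BL\,g_i(u)$ for some $i=(s,L)$ and active $u$.
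> 5. For each $i=(s,L)$ and active $u$, set $d_i(u)=\min\{\widehat D_i(u)_+,\ \delta BL\,g_i(u)\}$ and decrease $g_i(u)$ by $d_i(u)/(BL)$.

**Frames and channels.** A frame consists of $\Gamma$ consecutive episodes, assigned to $\Gamma$ *channels* by a fresh uniform permutation. Tests are run between frames. There is one channel for each stage of each `Ladder`, two for each estimate $\widehat D_i(u)$, and one *counter* for each supplied state. This makes at most $\Gamma$ channels. A channel with nothing else to do plays the leader.

A stage channel of policy $i$ at $u$ wants to sample the requested action followed by policy $i$. The two channels of $\widehat D_i(u)$ want to sample policies $0$ and $i$ from $u$. A sample is the return from $u$ onward, rounded to a random bit with the same mean.

**Obtaining samples.** Fix a supplied state $u$, and let $\gamma$ be its supplier's potential at $s_1$. Split the epoch into *windows* of $L_u$ frames, and set $q_u=4\iota/(\gamma L_u)\le1$. An *attempt* is an episode that follows the supplier. It is an *arrival* if it reaches $u$ with no earlier handover to the leader.

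- The counter of $u$ makes an attempt in each frame with probability $q_u$. It records the number of arrivals in each window.
- A window is *steady* if it is not the first of the epoch and the supplier has the same tenants as in the previous window. In a steady window, set $\alpha=\min\{1,\iota/(Z+1)\}$, where $Z$ is the previous window's count. In other windows, set $\alpha=1$.
- Every other channel at $u$ picks one uniform window in each of its blocks. In each frame of that window, it makes an attempt with probability $q_u$. It *accepts* an arrival with probability $\alpha$, and then plays what it wants to sample. By reservoir sampling it keeps one uniformly chosen accepted return, which it reports at the end of the block. If there is none, it reports $0$.

### 4.2 Analysis and discussion

**Theorem 1.** *For every kernel $P$ and every sequence of reward tables, `Relay` stores $O(S^2\log^5(SAT))$ bits and satisfies*
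$$R_T=\widetilde O\big(S^3H^{3/2}\sqrt{AT}\big).$$

The proof rests on four lemmas. Let $\mu(u)$ be the probability that $\pi^\star$ reaches $u$ with all earlier states visible. For a potential $g$ and a visible $u$ in a layer before its target, define the *defect*
$$z_g(u)=\big((Pg)(u,a_u^\star)-g(u)\big)_+ .$$
For a potential with target $s$ that vanishes at the invisible states of earlier layers, telescoping along $\pi^\star$ gives
$$\mu(s)\le g(s_1)+\sum_u\mu(u)z_g(u).\tag{3}$$

**Lemma 2.** *W.h.p. the following hold.*

- *(a) Every `Test` of an admissible action passes, and every `Test` of an invalid action fails.*
- *(b) For visible $u$, the policy $\psi_u$ reaches $u$ with probability at least $\nu(u)/2$, and $\mu(u)\le2\nu(u)$. Moreover, $\sum_{u\text{ invisible}}\mu(u)\le4S^2\kappa_0$.*
- *(c) All calls of `Repair`$(g,\kappa)$ on one potential together increase $\sum_u\mu(u)z_g(u)$ by at most $2S\kappa$.*

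Let $\bar r_\varphi$ be the average reward table of frame $\varphi$. Let $V^i_\varphi$ and $V^\star_\varphi$ be the values under $\bar r_\varphi$ of the current policy $i$ and of $\pi^\star$. For one epoch, define the *deficit* of an explorer and the *lead* of the leader by
$$D_i(u)=\sum_\varphi\big(V^0_\varphi(u)-V^i_\varphi(u)\big),$$
$$\mathrm{lead}(u)=\sum_\varphi\Big(V_\varphi^0(u)-\bar r_\varphi(u,a_u^\star)-(PV^0_\varphi)(u,a_u^\star)\Big).$$
At inactive states $D_i=0$, and we set $d_i=0$ there. In the analysis we also apply step 5 to the last epoch.

Write $e_\ell(\tau)=\sqrt\ell\,(\varepsilon\tau+A/\varepsilon)$. There are at most $N$ epochs (Appendix B.2) and at most $T/\Gamma$ frames. By (1), the epoch lengths $\tau$ therefore satisfy
$$\sum_{\text{epochs}}e_\ell(\tau)\le2B\sqrt\ell\quad\text{for each fixed }\ell.\tag{4}$$

The sampling rule makes the reported frame uniform in its block, however the supplier behaves. This removes the feedback from earlier states to later ones, so Lemma 1 applies.

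**Lemma 3.** *W.h.p., in every epoch, with $\tau$ its number of frames:*

- *(a) $-\mathrm{lead}(u)\lesssim e_{L_u}(\tau)$ for every visible $u$.*
- *(b) $|d_i(u)-D_i(u)_+|\lesssim e_{\ell_{i,u}}(\tau)$ for every explorer $i$ and active $u$.*
- *(c) If $a_u^\star$ is admissible for $g_i$ at an active $u$, then $D_i(u)\le\mathrm{lead}(u)+(PD_i)(u,a_u^\star)+\widetilde O(e_{\ell_{i,u}}(\tau))$.*

An explorer's deficits are deducted from its potential, which limits the cost of exploration.

**Lemma 4.** *Tests use $\widetilde O(SH\Gamma B)$ episodes in total. The expected reward collected in complete frames is at least $\Gamma\,\mathbb E\sum_\varphi V_\varphi^0(s_1)-\widetilde O(S\Gamma B)$.*

The remaining danger is that a potential falls although $\pi^\star$ visits its target often. The learners at that target then receive too few samples. Let $\bar L_u$ be the value of $L_u$ in the last epoch. Since potentials only decrease, this is its largest value. Summing over visible states, define
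$$E=B\sum_u\mu(u)\sqrt{\bar L_u},\qquad \Lambda=\sum_{\text{epochs}}\sum_u\mu(u)\,\mathrm{lead}(u)_+ .$$
Here $E$ measures the leader's learning error, and $\Lambda$ measures what it has gained on $\pi^\star$.

**Lemma 5.** *W.h.p., $E\lesssim SHB+\sqrt{SHB\,\Lambda}$.*

Up to the contribution of invisible states, the leader's regret over frames is at most $\widetilde O(E)-\Lambda$. By Lemma 5 this is $\widetilde O(SHB)$, whatever the value of $\Lambda$. Multiplying by $\Gamma$ gives Theorem 1.

**Remark 1.** Theorem 1 also covers stochastic rewards, by conditioning on the reward tables. It cannot extend to an adaptive adversary, because of the $\widetilde\Omega(\sqrt A)$ memory lower bound of [16] for $S=1$.

## 5 Lower bound

A simple information argument shows that the dependence of the memory on $S$ cannot be polylogarithmic.

**Theorem 2.** *Let $A=H=2$ and $S\ge2$. For every algorithm that stores at most $(S-1)/8$ bits between episodes, there is an MDP with time-invariant rewards on which $R_T\ge T/4$.*

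## 6 Conclusion

We have shown that adversarial MDPs with unknown transitions and bandit feedback can be learned at the optimal rate in $A$ and $T$, with memory polylogarithmic in both. Our bounds are not tight in the other parameters. The memory needed lies between $\Omega(S)$ and $\widetilde O(S^2)$, and our regret is polynomially worse in $S$ and $H$ than the unconstrained minimax rate [11]. Whether $\widetilde O(S)$ bits suffice for that rate remains open.

## A Omitted proofs for Section 3

### A.1 Proof of Lemma 1

**Size of a stage.** Consider a stage of rate $\lambda$. An entrant that finds $\log_2(1/\lambda)$ older tenants pays rent $2$ and is evicted after its first block. By induction, at most $\log_2(1/\lambda)$ tenants survive any block. Hence every rent is at most $2$, and slot $m$ is never used.

There are at most $\iota^2$ stages, each taking one proposal per period. Balances are multiples of $1/n$ of size $O(T)$. This proves the claims on memory, proposals and changes.

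**One stage.** Fix $\tau$ and a stage $j$, with rate $\lambda$ and block length $b$. Let $K=\lfloor\tau/b\rfloor$. In block $k$, let $I_k$ and $a'_k$ be the drawn slot and action, and let $n_k$ be the number of tenants. For a slot $h$ and an action $a$, define
$$\xi_k^h(a)=\mathbb 1\{I_k=h\}\cdot\begin{cases}Y_k(a)&\text{if the sign is }+,\\-Y_k(a_k')&\text{if the sign is }-.\end{cases}$$
This is what $a$ would earn as the tenant of slot $h$.

Let $G$ be the total earnings of the actual tenants in blocks $1,\dots,K$. A tenant's earnings equal its final balance plus the rent it paid, and a final balance is at least $-3$. There are at most $\lambda K+1$ entrants, and the rent collected in block $k$ is at least $\lambda2^{n_k}-\lambda$. Therefore
$$G\ge\sum_{k\le K}\lambda2^{n_k}-4\lambda K-3.\tag{5}$$

Using the empty slot $m$, define the walk
$$X_k=\sum_{k'\le k}\big(\xi^m_{k'}(a^\star)-\lambda2^{n_{k'}+1}\big),\qquad X_0=0.$$
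Condition on the whole environment, all earlier stages, and the actions $a'_k$. The proposals, entry blocks, slots and signs of stage $j$ are independent of these. We claim that, under this conditioning,
$$\mathbb E[(X_K)_+]\le2Am/\lambda.\tag{6}$$

Call $k\le K$ *good* if $X_{k'}\ge X_{k-1}$ for all $k'\in[k,K]$. The quantity $\min_{k\le k'\le K}X_{k'}$ is at most $0$ for $k=0$ and equals $X_K$ for $k=K$. It increases only at good $k$, and by at most $1$. So there are at least $(X_K)_+$ good blocks, as in the classical ballot argument.

Fix $k\le K$. Call the tenants present at the start of its period *elders*, and let $o_{k'}$ be the number of elders present in block $k'$. Later entrants do not affect the elders. For a slot $h$ that is free at the start of the period, let $\mathcal E(k,h)$ be the event
$$\sum_{k'=k}^{k''}\big(\xi^h_{k'}(a^\star)-\lambda2^{o_{k'}+1}\big)\ge0\quad\text{for all }k''\in[k,K].$$
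This event says that $a^\star$, entering slot $h$ at block $k$, would survive through block $K$. It has three properties.

- Given the past at the start of the period, it is independent of that period's proposal and entry block.
- Its conditional probability is the same for all free slots $h$. Indeed, swapping two free labels in all later draws $I_{k'}$ preserves their law and leaves the elders unchanged.
- If $k$ is good, then $\mathcal E(k,m)$ holds, because $o_{k'}\le n_{k'}$.

The action $a^\star$ enters at block $k$ with probability at least $\lambda/(2A)$. So the expected number of tenants surviving block $K$ is at least $\frac{\lambda}{2A}\sum_k\mathbb P(k\text{ is good})$. That number is at most $m$, which proves (6).

Say that stage $j$ *succeeds* if $X_K\le4Am/\lambda$. By Markov's inequality, each stage succeeds with probability at least $1/2$ given the earlier stages. Hence, w.h.p., at least $\iota/4\ge8m$ stages of each rate succeed.

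**The chain.** Let
$$\rho_j=\sum_{\varphi\le\tau}\big(Q_\varphi(a^\star)-\langle x^j_\varphi,Q_\varphi\rangle\big),\qquad \eta_\lambda=\lambda\tau+An\ell.$$
Both $x^j$ and $x^{j-1}$ are constant on each block of stage $j$. Averaging over the draws of step 4, the tenants' earnings in block $k$ have mean $\langle x^j-x^{j-1},Y_k\rangle$. Likewise, $\xi_k^m(a^\star)$ has mean $(Y_k(a^\star)-\langle x^{j-1},Y_k\rangle)/(2m)$. Obliviousness and Azuma's inequality give, w.h.p.,
$$\big|bG-(\rho_{j-1}-\rho_j)\big|+\Big|b\sum_{k\le K}\xi_k^m(a^\star)-\frac{\rho_{j-1}}{2m}\Big|\lesssim\sqrt{\tau b}+b\lesssim\eta_\lambda,\tag{7}$$
where we used $b=\lambda n\ell$.

By (5) and (7), every stage satisfies $\rho_j\le\rho_{j-1}+\widetilde O(\eta_\lambda)$. For a successful stage, (5) also gives
$$\sum_{k\le K}\xi_k^m(a^\star)\le2G+8\lambda K+6+4Am/\lambda.$$
Multiplying by $b$ and applying (7) yields $\rho_{j-1}/(2m)\le2(\rho_{j-1}-\rho_j)+\widetilde O(\eta_\lambda)$. In both cases,
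$$(\rho_j)_+\le\Big(1-\frac{\mathbb 1\{j\text{ succeeds}\}}{4m}\Big)(\rho_{j-1})_++\widetilde O(\eta_{\lambda_j}).$$

The stages of rate $\lambda$ together multiply $\rho_+$ by at most $e^{-2}<1/4$ and add $\widetilde O(\eta_\lambda)$. We have $\rho_0\le\eta_1$ and $\eta_{2\lambda}\le2\eta_\lambda$. Summing a geometric series gives $\rho_j\lesssim\eta_{\lambda_j}$ for every $j$.

The output $x$ weights stage $j$ proportionally to $1/\lambda_j$. Under these weights, the mean of $\lambda_j$ is at most $\iota^2/n$. The regret of $x$ is therefore $\widetilde O(\tau/n+An\ell)$. A union bound over $\tau$ finishes the proof. ∎

## B Omitted proofs for Section 4

### B.1 Proof of Lemma 2

We use induction over layers. Suppose the two statements of (b) about visible states hold at every state where tests are run. They hold trivially at $s_1$.

A `Test` at $u$ has, w.h.p., at least $\iota H^2\nu(u)/(4\kappa)\ge\iota H^2/(4g(u))$ arrivals. The observed values lie in $[0,1]$ and have mean $(Pg)(u,a)$. By the multiplicative Chernoff bound, the test separates means at least $(1-\delta)g(u)$ from means below $(1-3\delta)g(u)$, except with probability $e^{-\Omega(\iota)}$. This gives (a).

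Lowering $g(u)$ can increase only the defect at $u$. `Repair` multiplies $g(u)$ by $1-\delta$ only after $a_u^\star$ has failed a test. In that case $a_u^\star$ was not admissible, so the defect afterwards is zero. `Repair` sets $g(u)$ to zero at most once, and this increases $\mu(u)z_g(u)$ by at most $\mu(u)\kappa/\nu(u)\le2\kappa$. This gives (c).

Now take $s$ in the next layer. Its defaults are valid, so (2) gives the claim on $\psi_s$. A fresh potential has no defects, so (3) and (c) give $\mu(s)\le\nu(s)+2S\kappa_0$. This is at most $2\nu(s)$ if $s$ is visible, and at most $4S\kappa_0$ otherwise. This gives (b). ∎

### B.2 Epochs, memory and the law of the samples

**Epochs.** There are at most $S^2\iota$ pairs of a policy and a state. Each epoch but the last ends by multiplying some active $g_i(u)$ by $1-\delta$. `Repair` sets $g_i(u)$ to zero once it is below $\kappa_L\ge\varepsilon/S$. So each pair undergoes fewer than $H\iota$ such multiplications, counting those in `Repair`. Hence there are at most $N$ epochs.

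**Memory.** The `Ladder`s use $O(S^2\iota^5)$ bits. The potentials, defaults, policies $\psi_u$, channels and current permutation use $O(\Gamma\iota)$ bits. We store potentials with $O(\iota)$ bits, rounding decrements down. This changes each $d_i(u)$ by less than $1$ and affects only constants.

**The completed run.** We analyze a slightly modified process. If a channel accepts no arrival in its chosen window, it is given a sample for free. This sample is simulated from $u$, in a uniform frame of that window, with the reward table of the channel's episode in that frame.

Consider a window at $u$, and let $y$ be the probability of an arrival in one frame. The block lengths of the supplier are multiples of $L_u$, so $y$ is constant over the window. By (2) and Lemma 2(a), $yL_u\ge2\iota$.

In a steady window, $Z\sim\mathrm{Bin}(L_u,y)$, so $\iota\le Z+1\le3yL_u$ w.h.p. In every window we therefore have $\alpha yL_u\ge\iota/3$, and some arrival is accepted w.h.p. Thus the completed run coincides with the real run w.h.p., and we work with the completed run from now on.

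**Decoupling.** Condition on the past after step 1 of an epoch, and let the epoch continue past its stopping rule, with zero rewards after episode $T$. The times and lengths of all tests in the epoch are now fixed. So are the episodes that make up each frame, and hence the tables $\bar r_\varphi$.

Given the supplier's distributions and $\alpha$, the acceptance indicators in the chosen window are i.i.d. and do not depend on rewards. By exchangeability, the reported frame is uniform in the window, *whatever these distributions and $\alpha$ are*. The window is itself uniform in the block. Factoring out the law of the reported frame shows that we can generate the epoch in two steps.

1. Generate the *core*. It consists of the permutations, an independent uniform reported frame for each block of each sampling channel, the rollouts from those frames, the tests, and the draws of the `Ladder`s. The core determines all policies, all estimates $\widehat D_i(u)$, and the stopping time.
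2. Given the core, generate the counts $Z$ from their binomial laws. Then generate each channel's attempts, arrivals and acceptances conditionally on its reported frame.

In the core, a `Ladder` at $u$ depends on other `Ladder`s only through rollouts from $u$. These involve only later layers.

### B.3 Proof of Lemma 3

At an unsupplied state we have $\ell=4\varepsilon^{-2}$, so $e_\ell(\tau)\ge2\tau$, and $d_i(u)=0$. All three claims are then trivial.

Consider the `Ladder` of policy $i$ at a supplied state $u$, and put
$$Q_\varphi(a)=\bar r_\varphi(u,a)+(PV_\varphi^i)(u,a).$$
Then $V_\varphi^i(u)=\langle x_\varphi,Q_\varphi\rangle$. Define its potential samples by one rollout for each action in the reported frame.

In the core, these samples and the vectors $Q_\varphi$ are functions of the permutations, the reported frames, the rollout randomness, and the `Ladder`s of later layers. They are therefore independent of this `Ladder`'s proposals and draws.

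The reported frame is uniform and independent of the policies at later layers. The permutation of a frame is independent of the policies used in that frame. Hence $bY-\sum_{\varphi\in\text{block}} Q_\varphi$ has conditional mean zero, and the environment is oblivious.

The action $a_u^\star$ is proposed with probability $1/A$ by the leader. When it is admissible, an explorer proposes it with probability at least $1/(2A)$. Since $\tau/n+An\ell=e_\ell(\tau)$, Lemma 1 gives
$$\sum_{\varphi\le\tau}\Big(\bar r_\varphi(u,a_u^\star)+(PV_\varphi^i)(u,a_u^\star)-V_\varphi^i(u)\Big)\lesssim e_{\ell_{i,u}}(\tau)$$
in both cases. This holds for all $\tau$ simultaneously, so it holds at the end of the epoch. For $i=0$, the left side is $-\mathrm{lead}(u)$, which proves (a). For an explorer, it is $D_i(u)-\mathrm{lead}(u)-(PD_i)(u,a_u^\star)$, which proves (c).

For (b), write $\ell=\ell_{i,u}\le\varepsilon^{-2}$. The samples in step 4 are unbiased for the same reason. Azuma's inequality gives, for all $\tau$,
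$$|\widehat D_i(u)-D_i(u)|\lesssim\sqrt{\tau\ell}+\ell\lesssim e_\ell(\tau).$$
Each update changes $\widehat D_i(u)$ by at most $\ell$. The stopping rule thus ensures $0\le\widehat D_i(u)_+-d_i(u)\le\ell$, and (b) follows. ∎

### B.4 Proof of Lemma 4

**Tests.** Computing the policies $\psi_u$ takes $\widetilde O(S^2HA)$ tests of $\widetilde O(H^2/\kappa_0)$ episodes each. The total is $\widetilde O(S^2H^{3/2}\sqrt{AT})$, which is $\widetilde O(SH\Gamma B)$.

For an explorer of scale $L$, a test takes $\widetilde O(SH\sqrt L)$ episodes. At each state, `Repair` makes $\widetilde O(AN)$ tests in total. Periods have length at least $\sqrt L/\varepsilon$, so by Lemma 1 the `Ladder`s at that state make
$$\widetilde O\big(B/\sqrt L+N\big)\tag{8}$$
proposals and changes of tenants in total. By (1), $AN\sqrt L\le AN/\varepsilon\le B$. So each of the at most $\Gamma$ pairs uses $\widetilde O(SHB)$ test episodes.

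**The reward of one channel.** Let $\mathcal F_\varphi$ be generated by the part of the core that has taken effect by the start of frame $\varphi$. It excludes the reported frames, and the draws in step 4 of Algorithm 1, for unfinished blocks. It determines the current policies, whether the epoch is still running, and whether the current window is steady.

Consider a channel at $u$ with block length $b$, and let $\sigma=(u,L)$ be the supplier of $u$. By the decoupling in Appendix B.2, conditioning on $\mathcal F_\varphi$ leaves the previous count binomial. It also leaves the laws of the channel's current window, request, attempts and acceptances unchanged. Since $V^\sigma_\varphi(u)=V_\varphi^0(u)$, the channel's conditional expected reward in frame $\varphi$ is
$$V^0_\varphi(s_1)-\frac{L}{b}\,q_u\big(V_\varphi^0(s_1)-V_\varphi^\sigma(s_1)\big)-\frac Lb\,w_\varphi\big(V^0_\varphi(u)-U_\varphi\big).\tag{9}$$
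Here $w_\varphi=y\,\mathbb E[\alpha\mid\mathcal F_\varphi]$, and $U_\varphi$ is the mean return of what the channel wants to sample. For a counter, $b=L$ and the last term is absent.

We bound the sums of the two subtracted terms on the events of Lemmas 2 and 3. The complementary event contributes $O(1)$ in expectation.

**The cost of attempts.** This cost is zero for $u=s_1$. Otherwise, note that $L_{s_1}=\min\mathcal L$, so $\ell_{\sigma,s_1}=L$. Let $\Delta\gamma$ be the decrease of $\gamma=g_\sigma(s_1)$ in step 5. By Lemma 3(b) and $\gamma\ge L^{-1/2}$, the cost in one epoch is at most
$$\frac{4\iota}{\gamma L}D_\sigma(s_1)_+\lesssim B\,\frac{\Delta\gamma}\gamma+\frac{e_L(\tau)}{\sqrt L}.$$
Over the epochs in which $\sigma$ is the supplier, $\sum\Delta\gamma/\gamma\le\ln\sqrt L+1$. Using (4) and summing over $L\in\mathcal L$, the cost is $\widetilde O(B)$ per channel.

**The cost of accepted arrivals.** For $Z\sim\mathrm{Bin}(L,y)$,
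$$\mathbb E\Big[\frac1{Z+1}\Big]=\frac{1-(1-y)^{L+1}}{(L+1)y}.$$
Since $yL\ge2\iota$, the truncation in $\alpha$ is inactive w.h.p. Hence, in steady windows, $w_\varphi=\iota/(L+1)$ up to an additive $e^{-\Omega(\iota)}$.

We replace $w_\varphi$ by this constant in all windows. In a window that is not steady, this changes a channel's cost by at most $Lq_u+\iota\lesssim\sqrt L$. By (8), the supplier $\sigma$ has $\widetilde O(SB/\sqrt L)$ such windows. Summing over $L$, the replacement costs $\widetilde O(SB)$ per channel.

Stage $j$ of the `Ladder` of policy $i$ at $u$ has $U_\varphi=\langle x^j_\varphi,Q_\varphi\rangle$. By the definition of the output $x$, the last terms of (9), summed over its stages and over one epoch, now equal
$$\frac{\iota L}{L+1}\Big(\sum_j\frac1{b_j}\Big)D_i(u)\lesssim\frac{D_i(u)_+}{\ell_{i,u}}.$$
The channels of $\widehat D_i(u)$ obey the same bound, and $D_0=0$.

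For an explorer $i=(s,L')$, Lemma 3(b) bounds the right side by $\widetilde O(d_i(u)/L'+e_1(\tau))$. Since $g_i(u)\in[0,1]$, the values $d_i(u)$ sum to at most $BL'$ over all epochs. By (4), the total is $\widetilde O(B)$ per pair. Adding all contributions gives $\widetilde O(S\Gamma B)$. ∎

### B.5 Proof of Lemma 5

Fix an explorer $i=(s,L)$, and drop the index $i$. Its defects are initially zero. We bound their growth in step 5 of one epoch.

Put $\mathrm{err}(u)=e_{\ell_{i,u}}(\tau)$ at active states and $\mathrm{err}(u)=0$ elsewhere. The defect at an inactive state cannot grow. At an active $u$ there are two cases.

**Case 1: $a_u^\star$ is not admissible.** Step 5 leaves $g(u)$ at no less than $1-\delta$ times its old value. This exceeds the old value of $(Pg)(u,a_u^\star)$, and hence the new one. The new defect is zero.

**Case 2: $a_u^\star$ is admissible.** The defect grows by at most $\big(d(u)-(Pd)(u,a_u^\star)\big)_+/(BL)$. Apply Lemma 3(b) at $u$, then Lemma 3(c), then Lemma 3(b) in the next layer. This gives
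$$d(u)\le\mathrm{lead}(u)_++(Pd)(u,a_u^\star)+\widetilde O\big(\mathrm{err}(u)+(P\,\mathrm{err})(u,a_u^\star)\big).$$

We multiply by $\mu(u)$ and sum over visible states and epochs. By the definition of $\mu$,
$$\sum_u\mu(u)(P\,\mathrm{err})(u,a_u^\star)\le\sum_u\mu(u)\,\mathrm{err}(u).$$
Next, $\sqrt{\ell_{i,u}}\le\sqrt L+\sqrt{\bar L_u}$ and $\sum_u\mu(u)\le H$. So (4) gives
$$\sum_{\text{epochs}}\sum_u\mu(u)\,\mathrm{err}(u)\le2HB\sqrt L+2E.$$
By Lemma 2(c), `Repair` adds at most $2S\kappa_L=2H/\sqrt L$ to the weighted defects. Therefore (3) shows that, at all times,
$$\mu(s)\le g(s_1)+\widetilde O\Big(\frac H{\sqrt L}+\frac{\Lambda+E}{BL}\Big).\tag{10}$$

Let $v_s=\mu(s)\sqrt{\bar L_s}$. If $\bar L_s=\min\mathcal L$, then $v_s\le8\iota$. Otherwise, the explorer $(s,L)$ with $L=\bar L_s/4$ has $g(s_1)<L^{-1/2}$ in the last epoch. This includes the case where $s$ is unsupplied. Multiplying (10) by $\mu(s)\bar L_s$ gives $v_s^2\lesssim Hv_s+\mu(s)(\Lambda+E)/B$. In both cases,
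$$v_s\lesssim H+\sqrt{\mu(s)(\Lambda+E)/B}.$$
Since $\sum_s\sqrt{\mu(s)}\le\sqrt{SH}$, we obtain
$$E=B\sum_sv_s\lesssim SHB+\sqrt{SHB(\Lambda+E)}.$$
Solving for $E$ proves the lemma. ∎

### B.6 Proof of Theorem 1

The memory bound was shown in Appendix B.2. For the regret, note that at every state
$$(V^\star_\varphi-V^0_\varphi)(u)=\Big[\bar r_\varphi(u,a_u^\star)+(PV_\varphi^0)(u,a_u^\star)-V^0_\varphi(u)\Big]+\big(P(V^\star_\varphi-V_\varphi^0)\big)(u,a_u^\star).$$
Unroll this identity from $s_1$, stopping at the first invisible state, where the difference is at most $1$. Summing over all complete frames and using Lemma 2(b),
$$\sum_\varphi\big(V_\varphi^\star(s_1)-V^0_\varphi(s_1)\big)\le-\sum_{\text{epochs}}\ \sum_{u\text{ visible}}\mu(u)\,\mathrm{lead}(u)+\frac{4S^2\kappa_0T}\Gamma.$$
By Lemma 3(a), $-\mathrm{lead}(u)\le\widetilde O(e_{L_u}(\tau))-\mathrm{lead}(u)_+$. With (4) and Lemma 5, the first term on the right is w.h.p. at most
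$$\widetilde O(E)-\Lambda\le\widetilde O\big(SHB+\sqrt{SHB\,\Lambda}\big)-\Lambda\le\widetilde O(SHB).$$
The last step uses $c\sqrt\Lambda-\Lambda\le c^2/4$.

The policy $\pi^\star$ earns $\Gamma V^\star_\varphi(s_1)$ in frame $\varphi$. Each test episode, and each episode of a final incomplete frame, costs at most $1$. The failure events, including a difference between the real and completed runs, contribute $O(1)$. Lemma 4 and (1) now give
$$R_T\lesssim SH\,\Gamma B+S^2\kappa_0T+\Gamma\lesssim S^3H^{3/2}\sqrt{AT}.\qquad∎$$

## C Omitted proofs for Section 5

### C.1 Proof of Theorem 2

Let both actions at $s_1$ give reward $0$ and lead to a uniformly random one of the $S-1$ other states. Draw $\theta$ uniformly from $\{1,2\}^{S-1}$. At state $u$, action $\theta_u$ gives reward $1$ and the other action gives $0$.

Let $M_t$ be the memory content at the start of episode $t$. The coordinates of $\theta$ are independent, so, in nats,
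$$\sum_uI(\theta_u;M_t)\le I(\theta;M_t)\le\frac{(S-1)\ln2}8.$$
The action played at $u$ in episode $t$ depends on $\theta$ only through $M_t$. By Pinsker's inequality, it equals $\theta_u$ with probability at most $\frac12+\sqrt{I(\theta_u;M_t)/2}$.

Averaging over $u$ and using concavity, the expected reward of each episode is at most $\frac12+\sqrt{(\ln2)/16}<\frac34$. The optimal policy earns $1$ per episode, so $R_T\ge T/4$ for some $\theta$. ∎
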